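# THE COST OF GROUPING IN MIXTURES OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We determine how much is lost when durations from a mixture of exponentials are observed only between inspection times. The criterion is the asymptotic minimax absolute error for the mixing distribution function, or one of its derivatives, at a hazard $\theta>0$. The mixing density or one of its derivatives has a known bound, and the support is unrestricted. With $n$ observations and $m\to\infty$ inspection times, placed optimally for $n$ and $\theta$, grouping multiplies the error by a power of the theta function $\sum_{k\in\mathbb Z}\exp(-\pi^2k^2m/\log n)$. With inspections $h$ apart, $n$ grouped durations are worth $n^{(h\theta/2)/\sinh(h\theta/2)}$ exact ones. For sparser schedules, such as $t_k=k\log(k+1)$, the rate of convergence itself depends on $\theta$. We also find the asymptotic error for every fixed schedule with $\sum 1/t_k=\infty$ and polynomially separated times, outside a set of $\theta$ of vanishing measure.

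ABBREVIATED TITLE: The Cost of Grouping.

KEY WORDS: Mixing distributions; grouped durations; optimal design; minimax constants; Müntz systems.

## 1. Introduction

Durations are often recorded by inspection, so that one learns only that a spell ended between two dates. Honoré (1989) pointed out that his Legendre polynomial estimator for a mixture of exponentials uses the survivor function only at the integers, and is therefore consistent for such data. This paper asks what the grouping costs, and where the inspections should be placed.

The answers are simplest under Honoré's assumption of a bounded mixing density. Let the bound be $M$, and suppose the mixing distribution function is to be estimated at a fixed $\theta>0$. With $n$ exact durations, the minimax absolute error is asymptotic to $\pi^2M\theta/(4\log n)$. Grouping changes this as follows.

* If $m\to\infty$ inspection times are placed optimally for $n$ and $\theta$, the error is multiplied asymptotically by
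$$\Big(\sum_{k\in\mathbb Z}e^{-\pi^2k^2m/\log n}\Big)^2 .$$
Thus $\frac12\log n$ inspections lose about 2.9 percent, and $\log n$ inspections lose about 0.02 percent.

* If the inspections are $h$ apart, the error is asymptotically that of $n^{\epsilon}$ exact durations, where $\epsilon=(h\theta/2)/\sinh(h\theta/2)$. For a single exponential distribution, the same grouping multiplies the Fisher information by $\epsilon^2$. In the mixture, the square root of that efficiency becomes an exponent on the sample size.

* If the $k$th inspection is at time $ck\log(k+1)$, the error is of exact order $(\log n)^{-\exp(-c\theta/2)}/\log\log n$. Each hazard then has its own rate of convergence.

Earlier work on this model gives rates. Equal spacing produces a mixture of geometric distributions, for which logarithmic rates were obtained by Zhang (1995), Loh and Zhang (1996), and Roueff and Rydén (2005). The last paper also has an exact constant for Poisson mixtures. The closest result is that of Rebafka and Roueff (2015). For compactly supported mixing densities and integrated squared error, they show that a Legendre estimator using equally spaced times attains the minimax rate for exact data. Belomestny and Goldenshluger (2020) give pointwise rates for scale mixtures observed exactly. Rates cannot distinguish equal spacing from exact observation, so a comparison requires exact constants in both experiments. We know of no earlier such comparison, and of no results on optimal or sparse schedules for this problem. Optimal grouping for a single exponential is treated by Kulldorff (1961).

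Several of our tools are borrowed. The exact-data benchmark is of the kind found by Efromovich (1997) in supersmooth deconvolution, and it reflects the resolution limit for Laplace inversion of McWhirter and Pike (1978). The reduction to pairs of distributions follows Donoho and Liu (1991). Blaschke products are standard in optimal recovery (Fisher and Micchelli (1980)). Müntz orthogonal polynomials were studied by stationary phase in Stefánsson (2010); see also Lubinsky and Saff (2007). The optimal inspection times turn out to be Zolotarev's points from rational approximation (Akhiezer (1990)), and the density used in Section 7 is a constrained equilibrium density in the sense of Rakhmanov (1996).

Section 2 fixes notation. Sections 3 and 4 give upper and lower bounds for a general schedule. Section 5 solves the design problem. Section 6 treats general fixed schedules, and Section 7 gives explicit answers for regular ones.

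## 2. Notation and Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with survivor function
$$S(t)=\int_0^\infty e^{-tx}\,dG(x),$$
and write $L=\log n$. A *schedule* $T$ is a finite subset of $(0,\infty)$, or a positive sequence $t_1<t_2<\cdots$ tending to infinity. It divides $(0,\infty)$ into cells, and we observe the cell containing each $X_i$. The empirical survivor function $S_n$ is then known on $T$.

Fix $M>0$ and integers $0\le j\le r$, and put $s=r+1-j$. Let $\mathcal G$ be the set of distribution functions with $G(0)=0$ whose $r$th derivative is Lipschitz on $[0,\infty)$ with constant $M$. For $r=0$, this says that the density is at most $M$. By Taylor's formula, the derivatives of order at most $r$ are uniformly bounded on $\mathcal G$. The minimax risk is
$$R_n(\theta,T)=\inf_{\hat G}\sup_{G\in\mathcal G}E\big|\hat G-G^{(j)}(\theta)\big|,$$
where $\hat G$ ranges over functions of the grouped data. The corresponding risk for exact durations is $R_n(\theta)$. Define
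$$K_s=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(s+1)}}{(2k+1)^{s+1}},\qquad M_*=\begin{cases}M/2,& r=0,\\ M,& r\ge1,\end{cases}\qquad C_*=K_sM_* .$$
In particular, $K_1=\pi/2$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$.

We use three classical inequalities.

* *Dvoretzky–Kiefer–Wolfowitz* (Massart (1990)): $P(\sup_t|S_n(t)-S(t)|>\varepsilon)\le2e^{-2n\varepsilon^2}$.
* *Carlson–Beurling*: $\|f\|_1^2\le C\|\hat f\|_2\|\hat f\,'\|_2$.
* *Bohr–Favard* (see Hörmander (1954)): if $f$ is real and bounded and the distribution $\hat f$ vanishes on $(-1,1)$, then $\|f\|_\infty\le K_s\|f^{(s)}\|_\infty$. Equality holds for the periodic function with mean zero and $f^{(s)}(x)=\operatorname{sign}\sin x$.

Let $\kappa(x)=\log\coth(|x|/2)$. This function is convex and decreasing on $(0,\infty)$, with $|\kappa'(x)|\le1/x$ and $\int_0^\infty\kappa=\pi^2/4$. For a finite set $\Lambda\subset(0,\infty)$ and $0<\eta\le1$, define
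$$B(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z},\qquad D(y)=\sum_{\lambda\in\Lambda}\frac{2\lambda}{\lambda^2+y^2},$$
$$U(t)=\sum_{\lambda\in\Lambda\setminus\{t\}}\kappa\Big(\log\frac t\lambda\Big),\qquad U_\eta(t)=\sum_{\lambda\in\Lambda}\kappa\Big(\Big|\log\frac t\lambda\Big|+\eta\Big).$$
Note that $\kappa(\log(t/\lambda))=\log|(t+\lambda)/(t-\lambda)|$.

For $\operatorname{Re}z>0$, a factor of $B$ has squared modulus $(1-u)/(1+u)\le e^{-2u}$, where $u=2\lambda\operatorname{Re}z/(\lambda^2+|z|^2)\le1$. Hence
$$|B(z)|\le\exp\{-D(|z|)\operatorname{Re}z\}.\tag{1}$$
The modulus of the same factor is also $\tanh(d/2)$, where $d$ is the distance from $z$ to $\lambda$ in the metric $|dz|/\operatorname{Re}z$. The triangle inequality therefore gives
$$|B(z)|\le e^{-U_\eta(t)}\qquad\text{if }|z-t|\le\eta t/2.\tag{2}$$

In Sections 3 and 4, the quantities $T,\Lambda,\theta,\eta,y$ and $\delta\ge0$ may depend on $n$. We assume there that $\theta$ stays in a compact subset of $(0,\infty)$, that $y\to\infty$, and that $y=O(L)$. The idea of both sections is that the values of $S$ on $\Lambda$ reveal an oscillation of $G$ with frequency $y$ near $\theta$ when $D(y)>\theta$, and miss it when $D(y)<\theta$.

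## 3. An Upper Bound

Consider all members of $\mathcal G$ whose survivor function is within $\sqrt{L/n}$ of $S_n$ on $T$. Their values $G^{(j)}(\theta)$ form an interval. Our estimator is its midpoint, or zero if it is empty. The true $G$ qualifies with probability at least $1-2n^{-2}$, and the error is always bounded. It is therefore enough to bound the length of the interval.

Assume that $\Lambda\subset T$ and
$$\sum_{\lambda\in\Lambda}e^{U(\lambda)-\delta\lambda}\le\sqrt{n/L},\qquad D(y)\ge\theta+\delta+y^{-1/3}.\tag{3}$$
For each $n$, take any $G_1,G_2\in\mathcal G$ whose survivor functions differ by at most $2\sqrt{L/n}$ on $T$. Put $H=G_1-G_2$ and
$$F(z)=\int_0^\infty e^{-zx}dH(x)=z\int_0^\infty e^{-zx}H(x)\,dx .$$
Then $|H|\le1$, $|H^{(r+1)}|\le2M_*$ almost everywhere, and $|F|\le2$ in the right half-plane.

We first bound $F$ off the real axis. Let $B_\lambda$ be $B$ without the factor for $\lambda$, so that $|B_\lambda(\lambda)|=e^{-U(\lambda)}$. The function
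$$I(z)=\sum_{\lambda\in\Lambda}\frac{e^{-\delta\lambda}F(\lambda)}{B_\lambda(\lambda)}B_\lambda(z)$$
agrees with $e^{-\delta z}F(z)$ on $\Lambda$. By (3), the absolute values of its coefficients sum to at most 2. Division by $B$ preserves the supremum norm, so $|e^{-\delta z}F-I|\le4|B|$. Omitting one factor of $B$ multiplies the bound (1) by at most $e$. Consequently
$$|e^{\theta z}F(z)|\le10\exp(-y^{-1/3}\operatorname{Re}z)\qquad\text{for }\operatorname{Re}z>0,\ |z|\le y.\tag{4}$$

Next we show that, near $\theta$, the function $H$ has almost no frequencies below $y$. Let $\sigma=\sqrt y$. The Fourier transform of $H(\theta+x)e^{-\sigma x}1_{\{x>-\theta\}}$ is $e^{\theta z}F(z)/z$, with $z=\sigma+i\xi$. Its modulus is at most $2e^{\theta\sqrt y}$ everywhere. By (4), it is at most $10e^{-y^{1/6}}$ for $|\xi|\le y-1$. Now set
$$V(x)=H(\theta+x)e^{-\sigma x-\sigma^2x^2}1_{\{x>-\theta\}} .$$
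The extra factor convolves the transform with the $N(0,2y)$ density. So for fixed $\varepsilon>0$,
$$\sup_{|\xi|\le(1-\varepsilon)y}|\hat V(\xi)|=O\big(e^{-y^{1/6}}\big).$$

Let $\psi$ be a Schwartz function with $\hat\psi$ compactly supported in $(-1,1)$. Let $P$ be the Taylor polynomial of degree $N-1$ of $e^{v+v^2}$, so that $|1-P(v)e^{-v-v^2}|\le C|v|^N$ on $\mathbb R$. The transform of $P(\sigma x)\psi(yx)$ has bounded $L_1$ norm, and it is supported in $|\xi|\le(1-\varepsilon)y$ for some $\varepsilon>0$. Parseval's identity gives
$$\int_{-\theta}^\infty H(\theta+x)\psi(yx)\,dx=\int V(x)P(\sigma x)\psi(yx)\,dx+O(y^{-N/2})=O(y^{-N/2})$$
for every $N$. Extend $H$ to the negative axis by its Taylor polynomial of degree $r$ at zero. Since $\psi$ decreases rapidly, the same estimate holds for the integral over $\mathbb R$. Thus the functions $Y_n(x)=y^{r+1}H(\theta+x/y)$ satisfy
$$|Y_n^{(r+1)}|\le2M_*,\qquad\int Y_n\psi\to0\quad\text{for every such }\psi .$$

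The moments of $\psi$ of orders $0,\dots,r$ can be prescribed freely. Taylor's formula then shows that $Y_n(0),\dots,Y_n^{(r)}(0)$ are bounded. Hence every subsequence has a further subsequence that converges locally uniformly, with $r$ derivatives, and is dominated by $C(1+|x|)^{r+1}$. The limit $Y$ has $|Y^{(r+1)}|\le2M_*$, and $\hat Y$ vanishes on $(-1,1)$.

The derivative $Y^{(j)}$ is bounded, because it is the convolution of $Y^{(r+1)}$ with an integrable kernel whose transform is smooth and equals $(i\xi)^{-s}$ for $|\xi|\ge\frac12$. The Bohr–Favard inequality now gives $|Y^{(j)}(0)|\le2C_*$. Since $Y_n^{(j)}(0)=y^sH^{(j)}(\theta)$, the interval has length at most $(2C_*+o(1))y^{-s}$. This yields

**LEMMA 1.** *If $\Lambda\subset T$ and (3) holds for all large $n$, then $R_n(\theta,T)\le(C_*+o(1))y^{-s}$. The midpoint estimator attains this bound.*

## 4. A Lower Bound

In this section $\Lambda$ need not be contained in $T$. Put $\gamma=y^{-1/3}$, and assume that
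$$D(y)\le\theta-\delta-\gamma,\qquad\#\big(\Lambda\cap(0,1)\big)=O(y^2).\tag{5}$$
We construct two members of $\mathcal G$ that are far apart at $\theta$ and whose survivor functions agree on $\Lambda$.

Fix a small $\varepsilon>0$. There is a real Schwartz function $W$, with $\hat W$ compactly supported in $|\xi|\ge1$, such that
$$\|W^{(r+1)}\|_\infty\le1-\varepsilon,\qquad W^{(j)}(0)\ge(1-2\varepsilon)K_s .$$
To obtain it, translate the Bohr–Favard extremal function so that its maximum is at zero, take its $j$th periodic integral with mean zero, and pass to a Fejér mean of high order. Dilate slightly, so that all frequencies exceed 1 in absolute value. Then multiply by $(1-\frac32\varepsilon)\psi(\zeta x)$, where $\zeta$ is small and $\psi$ is a real Schwartz function with compact spectrum and $|\psi|\le\psi(0)=1$. The perturbation we would like to use is
$$w(x)=M_*y^{-r-1}W\big(y(x-\theta)\big).$$

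*Making the transform divisible by $B$.* On the imaginary axis, $e^{-i\delta\xi}B(i\xi)=e^{-i\varphi(\xi)}$, where $\varphi$ is odd and $\varphi'=\delta+D$. Define the real function $v$ by $\hat v=e^{i\varphi}\hat w$. Since $\varphi'\le\theta$ on the support of $\hat w$, the Carlson–Beurling inequality gives $\|v\|_1\le1$ for large $n$. Also,
$$v(x)=\frac{M_*y^{-r-1}}{2\pi}\int e^{i\Psi(u)}\hat W(u)\,du,\qquad\Psi(u)=\varphi(yu)+yu(x-\theta).$$
Let $x\le\gamma/2$ and $d=\gamma-x$. For $|u|\ge1$, condition (5) gives $|\Psi'(u)|\ge yd$. Termwise differentiation gives $|\Psi^{(k)}(u)|\le C_kyD(yu)\le C_k\theta y$ for $k\ge2$. So $N$ integrations by parts bound the integral by a constant times
$$\Big(\frac{1+d}{yd^2}\Big)^N\le\Big(\frac{Cy^{-1/3}}{1+|x|}\Big)^N .$$
The same argument applies to the derivatives of $v$.

Take a smooth $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[\frac12,\infty)$. Put $v_+(x)=\chi(x/\gamma)v(x)$ and $v_-=v-v_+$. Then $v_-$ and each of its derivatives are $O(y^{-N}(1+|x|)^{-N})$ for every $N$.

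Define $H$ by $\hat H=e^{-i\varphi}\hat v_+$. Each factor $-1+2\lambda/(\lambda+z)$ of $B$ is the Laplace transform of a finite signed measure on $[0,\infty)$. Hence $H$ is a real Schwartz function vanishing on $(-\infty,0]$, and $F(z)=\int_0^\infty e^{-zx}dH(x)$ satisfies
$$|F(z)|\le|z|\,e^{-\delta\operatorname{Re}z}|B(z)|,\qquad\operatorname{Re}z\ge0.\tag{6}$$

*The difference between $H$ and $w$.* Write $e^{-\delta z}B=B_1B_2$, where $B_1$ consists of the factors with $\lambda<1$. We have $\sum_{\lambda\ge1}2/\lambda\le(1+y^2)D(y)$, so the first two derivatives of $B_2(i\xi)$ are $O(y^4)$. The function $q$ with $\hat q(\xi)=B_2(i\xi)\hat v_-(\xi)$ is therefore $O(y^{-N}(1+x^2)^{-1})$ for every $N$, and so is each of its derivatives.

The product $B_1$ is the Laplace transform of a signed measure $\rho$ with total variation $O(y^3)$. To see this, list its zeros in decreasing order, and let $\Pi_k$ be the product of the first $k$ factors. Then
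$$\Pi_k=-\Pi_{k-1}+\frac{2\lambda_k}{\lambda_k+z}\,\Pi_{k-1}.$$
On the imaginary axis, the last term has $L_2$ norm $C\lambda_k^{1/2}$, and its derivative has $L_2$ norm at most $Ck\lambda_k^{-1/2}$. Its inverse transform therefore has $L_1$ norm at most $C\sqrt k$. Summing over $k$ and using (5) proves the claim.

Now $w-H=\rho*q$. Let $p=y^{-r-6}\,|\rho|*(1+x^2)^{-1}$. For large $n$,
$$|H^{(k)}-w^{(k)}|\le p\quad(0\le k\le r+1),\qquad\|p\|_1+\max_{k\le r}\|p^{(k)}\|_\infty=O(y^{-r-3}).\tag{7}$$
In particular, $H^{(j)}(\theta)\ge(1-3\varepsilon)C_*y^{-s}$.

*The two distributions.* For a small fixed $a>0$, define a density on $(0,\infty)$ by
$$g_*(x)=\begin{cases}a(1+ax)^{-2},&r\ge1,\\[2pt] \frac M2 1_{\{|x-\theta|\le a\}}+(1-Ma)\,a(1+ax)^{-2},&r=0.\end{cases}$$
Put $g_0=(1-\int_0^\infty p)g_*+p$ and $g_\pm=g_0\pm H'$. These functions integrate to 1.

If $r\ge1$, then $(1+x)^2w'(x)\to0$ uniformly. If $r=0$, this holds for $|x-\theta|>a$, and $|w'|\le(1-\varepsilon)M/2$ everywhere. In both cases (7) gives $g_\pm\ge0$ for large $n$. Moreover,
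$$\|g_\pm^{(r)}\|_\infty\le\|g_*^{(r)}\|_\infty+(1-\varepsilon)M_*+o(1)\le M$$
if $a$ is small enough. So the corresponding distribution functions $G_\pm$ belong to $\mathcal G$.

*The statistical distance.* Under $g_0$, the density of $X_1$ is at least $c\int_0^1xe^{-tx}dx\ge c'(1+t)^{-2}$. Put
$$\mathcal E(t)=\exp\{-\delta t-2U_\eta(t)\}.$$
By (2), (6) and Cauchy's estimate,
$$F(t)^2\le Ct^2\mathcal E(t),\qquad F'(u)^2\le C\eta^{-2}\mathcal E(t)\quad\text{for }|u-t|\le\eta t/4.\tag{8}$$

Consider the $\chi^2$ divergence of one grouped observation under $g_\pm$ from its law under $g_0$. Each cell contributes the squared increment of $F$ divided by the probability of the cell. The function $F$ vanishes at $0$, at $\infty$ and on $\Lambda$, so only endpoints $t\in T\setminus\Lambda$ matter. If the cell has such an endpoint and has length at most $\eta t/4$, the second bound in (8) shows that it contributes at most $C\eta^{-1}(1+t)^3\mathcal E(t)$. Otherwise its probability is at least $c\eta t(1+t)^{-2}$ for each such endpoint, and the first bound in (8) gives the same amount per endpoint. The divergence is thus $o(1/n)$ if
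$$\frac n\eta\sum_{t\in T\setminus\Lambda}(1+t)^3\mathcal E(t)\to0.\tag{9}$$
For exact durations, (8) shows that it is $o(1/n)$ if
$$\frac n{\eta^2}\int_0^\infty(1+t)^2\mathcal E(t)\,dt\to0.\tag{10}$$
In either case, the total variation distance between the samples under $G_+$ and $G_-$ tends to zero. Every estimator then has risk at least $(1-o(1))H^{(j)}(\theta)$ under one of them. Since $\varepsilon$ was arbitrary, we obtain

**LEMMA 2.** *Assume (5). If (9) holds, then $R_n(\theta,T)\ge(C_*-o(1))y^{-s}$. If (10) holds, the same bound holds for $R_n(\theta)$.*

We apply this first to exact durations, with $\theta$ fixed. Take $\eta=\delta=1/L$ and $d=\pi^2/((1+\varepsilon)L)$. Let $\Lambda$ consist of the points $e^{kd}$, $k\in\mathbb Z$, that lie in $[n^{-3},n]$. For $n^{-2}\le t\le L^3$,
$$U_\eta(t)\ge\frac2d\int_{d+\eta}^{L/2}\kappa=\big(1+\varepsilon-o(1)\big)\frac L2 .$$
Elsewhere $\mathcal E(t)\le e^{-t/L}$, so (10) holds. Also $\#\Lambda=O(L^2)$, and $yD(y)=\sum_\lambda\operatorname{sech}\log(\lambda/y)\le1+\pi/d$. Thus (5) holds with $y=(1+2\varepsilon)L/(\pi\theta)$. Letting $\varepsilon\to0$ gives
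$$R_n(\theta)\ge(C_*-o(1))\,(\pi\theta/L)^s.\tag{11}$$

## 5. The Best Choice of Inspection Times

Fix $\theta>0$, and suppose that $m=m(n)\to\infty$ inspections are allowed. Define
$$\Phi(m,L)=\frac L\pi\Big(\sum_{k\in\mathbb Z}e^{-\pi^2k^2m/L}\Big)^{-2}=m\Big(\sum_{k\in\mathbb Z}e^{-k^2L/m}\Big)^{-2}.$$
The two expressions agree by Poisson summation. They show that $\Phi$ is homogeneous of degree one, increasing in each argument, and of order $\min(m,L)$. Hence $\Phi(m,L')\sim\Phi(m,L)$ whenever $L'\sim L$.

We show that the smallest attainable risk is asymptotic to $C_*\Omega^{-s}$, where $\Omega=\Phi(m,L)/\theta$. Since $\Phi\sim L/\pi$ when $m/L\to\infty$, the bound (11) allows us to assume that $m\le L^2$.

*An extremal problem.* The lemmas suggest maximizing $\int2t(1+t^2)^{-1}d\mu$ over measures of given mass $\beta$ whose potential
$$V_\mu(t)=\int\log\Big|\frac{t+u}{t-u}\Big|\,d\mu(u)$$
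is at most $\frac12$. We write down a solution $\mu$, together with a dual measure $\nu$ that certifies it.

Given $\beta>0$, choose the modulus $a\in(0,1)$ whose complete elliptic integrals $\mathsf K,\mathsf K'$ satisfy $\mathsf K'/\mathsf K=2\pi\beta$. Let $Q(\zeta)=\sqrt{(\zeta-a)(\zeta-1/a)}$, with a cut along $[a,1/a]$ and $Q(\zeta)\sim\zeta$ at infinity. With $b=(1+a)/(2\sqrt a)$, we have $Q(-1)=-2b$ and $Q'(-1)=b$. On $I=[\sqrt a,1/\sqrt a]$, define
$$d\mu=\frac{dt}{2\pi\sqrt a\,\mathsf K\,|Q(t^2)|},\qquad d\nu=\frac{2|Q(t^2)|\,dt}{\pi b(1+t^2)^2}.$$
On this interval $|Q(t^2)|^2=4b^2t^2-(1+t^2)^2$. So in the variable $\log t$, the measure $\mu$ is symmetric and $\nu$ has density at most $1/\pi$. The substitution $t=\sqrt a\,u$ shows that $\mu$ has mass $\mathsf K'/(2\pi\mathsf K)=\beta$.

For $\zeta$ off the cut,
$$\int\frac{2u\,d\mu(u)}{u^2-\zeta}=-\frac1{2\sqrt a\,\mathsf K\,Q(\zeta)},\qquad\int\frac{2u\,d\nu(u)}{u^2-\zeta}=\frac{2(1-\zeta)}{(1+\zeta)^2}+\frac{2Q(\zeta)}{b(1+\zeta)^2}.\tag{12}$$
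This follows from Cauchy's formula. Each right side is analytic off the cut (the singularity at $-1$ is removable), vanishes at infinity, and has the required jump across the cut.

The potentials $V_\mu$ and $V_\nu$ are continuous and vanish at zero. Their derivatives at $t$ are the real parts of the boundary values of (12) at $\zeta=t^2$. Now $Q(t^2)$ is negative to the left of $I$, imaginary on $I$, and positive to the right. Therefore
$$V_\mu(t)=\frac1{2\sqrt a\,\mathsf K}\int_0^{\sqrt a}\frac{du}{|Q(u^2)|}=\frac12\qquad\text{for }t\in I.\tag{13}$$
Likewise, $V_\nu(t)-2t/(1+t^2)$ decreases from zero to the left of $I$, is constant on $I$, and increases to the right. So for some $c_0>0$, depending on $\beta$,
$$\frac{2t}{1+t^2}\le c_0+V_\nu(t)\quad\text{for all }t>0,\text{ with equality on }I.\tag{14}$$
Integrate (14) against $\mu$, and use (13) and then (12) at $\zeta=-1$. This gives
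$$c_0\beta+\tfrac12\nu(I)=\int\frac{2t\,d\mu}{1+t^2}=\frac1{2(1+a)\mathsf K}=\Phi(\beta,1).\tag{15}$$
The last step is Landen's transformation in the form $\frac2\pi(1+a)\mathsf K=\big(\sum_{k\in\mathbb Z}e^{-\pi k^2\mathsf K'/(2\mathsf K)}\big)^2$ (see Akhiezer (1990)).

*A schedule attaining the bound.* Let $L'=L-(\log L)^2$ and $\beta=m/L'$. Define $u_1<\dots<u_m$ by $L'\mu((0,u_k])=k-\frac12$, and take $T=\Lambda=\{\Omega u_k\}$. In terms of Jacobi's elliptic function dn, these times are
$$\frac\Omega{\sqrt a}\,\operatorname{dn}\Big(\frac{(2k-1)\mathsf K'}{2m},\sqrt{1-a^2}\Big),\qquad k=1,\dots,m.\tag{16}$$

The measure $L'\mu$ has mass one between consecutive $u_k$. Each term of $U(\Omega u_k)$ is at most the integral of the kernel over the adjacent interval on the side of $u_k$. Hence $U(\Omega u_k)\le L'V_\mu(u_k)=L'/2$, which gives the first condition in (3) with $\delta=0$.

The function $2t/(1+t^2)$ has bounded variation, so (15) gives $\Omega D(\Omega)=\Phi(m,L')+O(1)$. Thus $D(\Omega)\to\theta$. By symmetry, the points $\lambda\le\Omega$ supply at least half of $D(\Omega)$. For fixed $0<p<1$, it follows that
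$$D(p\Omega)\ge\Big(\frac12+\frac1{1+p^2}\Big)D(\Omega).$$
The factor on the right exceeds 1, so Lemma 1 applies with $y=p\Omega$. Letting $p\uparrow1$ gives $R_n(\theta,T)\le(C_*+o(1))\Omega^{-s}$.

*No schedule does better.* For each $n$, let $T$ be any schedule with at most $m$ points. The points may be arbitrarily close together. Put $\eta=L^{-3}$, $\delta=1/L$ and $L''=L+(\log L)^2$. Choose $\Lambda\subset T$ to maximize
$$\frac{L''}2\,\#\Lambda-\sum_{\substack{\lambda,\lambda'\in\Lambda\\ \lambda<\lambda'}}\kappa\Big(\log\frac{\lambda'}\lambda+\eta\Big).$$
Adding a point cannot increase this quantity. So $U_\eta\ge L''/2$ on $T\setminus\Lambda$, and the left side of (9) is at most $L^{O(1)}e^{-(\log L)^2}$, which tends to zero.

Removing a point cannot increase it either. So $U_\eta\le L_1/2$ on $\Lambda$, where $L_1=L''+2\kappa(\eta)\sim L$. As a function of $\log t$, $U_\eta$ is convex between consecutive points of $\Lambda$ and decreases away from the extreme points. Therefore $U_\eta\le L_1/2$ everywhere.

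Now use (14) and (15) with $\beta=m/L_1$, together with the bound on the density of $\nu$. For every $y>0$,
$$\begin{aligned}yD(y)&\le c_0m+\sum_{\lambda\in\Lambda}V_\nu(\lambda/y)\\&\le c_0m+\int U_\eta(yu)\,d\nu(u)+\frac{2m}\pi\int_0^\eta\kappa\\&\le L_1\big(c_0\beta+\tfrac12\nu(I)\big)+o(1)=\Phi(m,L_1)+o(1).\end{aligned}$$
Since $m\le L^2$, we also have $m=O(\Omega^2)$. Thus (5) holds with $y=p\Omega$ for every fixed $p>1$, and Lemma 2 gives the matching lower bound. Finally, exact durations can be grouped, so the upper bound for $m=\lfloor L^2\rfloor$ shows that (11) is sharp. The outcome is

**THEOREM 1.** *Fix $\theta>0$. For exact durations, $R_n(\theta)\sim C_*(\pi\theta/\log n)^s$. For any sequence $m=m(n)\to\infty$,*
$$\inf_{\#T\le m}R_n(\theta,T)\sim R_n(\theta)\Big(\sum_{k\in\mathbb Z}e^{-\pi^2k^2m/\log n}\Big)^{2s}.$$
*The infimum is attained asymptotically by the times (16), with $m$ replaced by $\min(m,\lfloor L^2\rfloor)$. In particular, grouping can be made asymptotically costless if and only if $m/\log n\to\infty$.*

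## 6. Fixed Schedules

We now let $T=\{t_k\}$ be given and independent of $n$. The Müntz condition $\sum1/t_k=\infty$ is the classical criterion for the values $S(t_k)$ to determine every mixing distribution (Feller (1968)). In this section we assume that, for some $c>0$ and $A\ge0$,
$$\sum_k1/t_k=\infty,\qquad t_{k+1}-t_k\ge c(1+t_k)^{-A}.\tag{17}$$
Then $T$ has $O((1+t)^{A+1})$ points below $t$.

We first put the two lemmas in a common form. Suppose that $\Lambda\subset T\cap(0,L^2]$ and $\delta\ge1/L$ satisfy
$$\begin{aligned}U(t)&\le L/2+\delta t-(\log L)^2&&\text{for }t\in\Lambda,\\U(t)&\ge L/2-\delta t+(\log L)^2&&\text{for }t\in T\setminus\Lambda.\end{aligned}\tag{18}$$
Since $\#\Lambda=O(L^{2A+2})$, the first line implies the first condition in (3). For $t\in T\setminus\Lambda$ and $\lambda\in\Lambda$ we have $|\log(t/\lambda)|\ge cL^{-2A-2}$. So $U_\eta\ge U-1$ on $T\setminus\Lambda$ when $\eta=L^{-4A-5}$ and $n$ is large. The second line then implies (9), with $3\delta$ in place of $\delta$. The number of points below 1 is bounded. Thus, for $y\to\infty$ with $y=O(L)$, and $\theta$ in a compact subset of $(0,\infty)$,
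$$\begin{aligned}D(y)\ge\theta+3\delta+y^{-1/3}&\quad\Longrightarrow\quad R_n(\theta,T)\le(C_*+o(1))y^{-s},\\D(y)\le\theta-3\delta-y^{-1/3}&\quad\Longrightarrow\quad R_n(\theta,T)\ge(C_*-o(1))y^{-s}.\end{aligned}\tag{19}$$

A suitable $\Lambda$ can be found by Fekete's device of maximizing a determinant. Let $\Gamma_\Lambda$ be the Gram matrix of the functions $\sqrt{2\lambda}\,e^{-\lambda x}$, $\lambda\in\Lambda$, under Lebesgue measure on $(0,\infty)$. Let $\Lambda_n$ maximize $\det(n\Gamma_\Lambda)$ over subsets of $T\cap(0,L^2]$. By Cauchy's determinant formula,
$$\det(n\Gamma_\Lambda)=n^{\#\Lambda}\prod_{\lambda<\lambda'}\Big(\frac{\lambda'-\lambda}{\lambda'+\lambda}\Big)^2 .$$
Removing or adding one point shows that $U\le L/2$ on $\Lambda_n$, and that $U\ge L/2$ on the rest of $T\cap(0,L^2]$. Two points within a factor 2 of each other contribute at least $\log3$ to $U$. So for large $n$ each interval $[t,2t]$ contains at most $L$ points of $\Lambda_n$, and hence $yD(y)\le CL$ for all $y$.

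Put $\alpha=1/(2A+2)$. For $k\ge0$, the interval $[2^k,2^{k+1}]$ contains at most $\min(L,C2^{k(A+1)})\le C2^kL^{1-2\alpha}$ points of $\Lambda_n$. Therefore $\sum_{\Lambda_n}1/\lambda\le CL^{1-2\alpha}\log L$. For $t\in T$ with $t\le L^\alpha$, splitting the sum at $\lambda=2t$ gives
$$U(t)\le CL^{1/2}\log L+3t\sum_{\Lambda_n}1/\lambda=o(L).$$
All such $t$ therefore belong to $\Lambda_n$ and satisfy the first line of (18). Take $\delta=L^{-\alpha/2}$. Then $\delta t\ge L^{\alpha/2}$ for $t>L^\alpha$, and $\delta t\ge L^{3/2}$ for $t>L^2$. So (18) holds in full.

Define $\Omega_n(\theta)$ as the positive solution of
$$\sum_{\lambda\in\Lambda_n}\frac{2\lambda}{\lambda^2+\Omega_n(\theta)^2}=\theta.\tag{20}$$
Because $\Lambda_n$ contains $T\cap(0,L^\alpha]$, the Müntz condition gives $D(y)\to\infty$ for each fixed $y$. On a compact interval $J\subset(0,\infty)$, the solution therefore exists for large $n$, tends to infinity uniformly, and is $O(L)$.

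It remains to close the gap in (19), which we do as in Borel's growth lemma. Fix $q>1$. Consider the $O(\log L)$ powers $q^k$ between $\Omega_n(\max J)/q$ and $q\,\Omega_n(\min J)$. For each of them, remove from $J$ the interval with center $D(q^k)$ and radius $3\delta+q^{-k/3}$. The total length removed is
$$O\big(\delta\log L+\Omega_n(\max J)^{-1/3}\big)\to0 .$$
If $\theta$ remains and $q^k\le\Omega_n(\theta)<q^{k+1}$, the two lines of (19) apply with $y=q^k$ and $y=q^{k+1}$ respectively. So $R_n(\theta,T)\Omega_n(\theta)^s/C_*$ lies between $q^{-s}-o(1)$ and $q^s+o(1)$. The bounds are uniform, because the lemmas allow $\theta$ to vary with $n$. Letting $q$ decrease to 1 sufficiently slowly gives

**THEOREM 2.** *Let $T$ satisfy (17), let $J\subset(0,\infty)$ be a compact interval, and define $\Omega_n$ by (20). There are sets $E_n\subset J$, with Lebesgue measure tending to zero, such that*
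$$\sup_{\theta\in J\setminus E_n}\big|\Omega_n(\theta)^sR_n(\theta,T)-C_*\big|\to0 .$$

## 7. Equally Spaced and Sparse Schedules

For regular schedules the exceptional set is unnecessary, and the risk can be written explicitly. Fix $\theta>0$ and assume one of the following.

**(E)** $t_k/k\to h\in(0,\infty)$ and $\inf_k(t_{k+1}-t_k)>0$.

**(S)** $t_k/k$ is nondecreasing, unbounded and slowly varying, and $\sum1/t_k=\infty$.

In both cases (17) holds, and $|\log(t_l/t_k)|\ge c|\log(l/k)|$ for all $k,l$. We construct a set satisfying (18) by thinning $T$.

The proportion of points kept is described by
$$\omega(u)=\frac2\pi\arcsin\min(1,1/u).$$
Note that $\omega(u)\le1/u$. Also $\omega(u)=P(Z>u)$, where $1/Z$ is the sine of a uniform angle in $(0,\pi/2)$. The variable $Z^{-2}$ has the arcsine law on $[0,1]$. The classical formula for the logarithmic potential of that law gives, for $p,x>0$,
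$$E\log\Big(1+\frac{Z^2}{p^2}\Big)=2\operatorname{arsinh}\frac1p,\qquad E\log\Big|1-\frac{Z^2}{x^2}\Big|=2\operatorname{arcosh}\max\Big(1,\frac1x\Big),$$
and $E\log Z=\log2$. Hence
$$\int_0^\infty\frac{2u\,\omega(u)}{u^2+p^2}\,du=2\operatorname{arsinh}\frac1p,\qquad\int_1^\infty\frac{\omega(u)}u\,du=\log2.\tag{21}$$
Since $\int_0^Z\log|(v+u)/(v-u)|\,du=\int_0^v\log|1-Z^2/x^2|\,dx$, we also have
$$V(v):=\int_0^\infty\log\Big|\frac{v+u}{v-u}\Big|\,\omega(u)\,du=2\int_0^{\min(v,1)}\operatorname{arcosh}\frac1x\,dx .$$
So $V$ increases from 0 to $\pi$ on $[0,1]$ and equals $\pi$ thereafter. Fix $b>2$, and let $V_b$ be the integral defining $V$, restricted to $u\le b$. For $v\le b$,
$$0\le V(v)-V_b(v)\le\int_b^\infty2\operatorname{artanh}\Big(\frac vu\Big)\frac{du}u\le\frac{3v}b.\tag{22}$$

In this section, put $N=L/(2\pi)$, $\tau=t_{\lfloor N\rfloor}$ and $h_n=\tau/N$. Let $\Lambda$ consist of those $t_k$ with $k\le bN$ for which the integer part of $\int_0^k\omega(x/N)\,dx$ exceeds that of $\int_0^{k-1}\omega(x/N)\,dx$. All $t_k$ with $k\le N$ are kept.

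By regular variation, $t_k/\tau-k/N\to0$ uniformly for $k\le bN$. The measure with mass $1/N$ at each point $\lambda/\tau$ therefore converges weakly to $\omega(u)1_{\{u\le b\}}du$. For $k,l\le bN$ we have $|\log(t_l/t_k)|\ge c|l-k|/(bN)$. So the indices $l$ within $\zeta N$ of $k$ contribute at most $2\int_0^\zeta\kappa(cu/b)\,du$ to $U(t_k)/N$, and this tends to zero with $\zeta$. Away from the diagonal, the kernel is uniformly continuous. It follows that
$$\max_{k\le bN}\big|U(t_k)/N-V_b(k/N)\big|\to0.\tag{23}$$

Take $\delta=4/(bh_n)$. For $v=k/N\le b$, we have $\delta t_k/N=4v/b+o(1)$, and $L/2=\pi N$. The first line of (18) follows from (23), because $V_b(v)-4v/b$ is bounded above by a number smaller than $\pi$. For $N<k\le bN$, the second line follows from (22) and (23). For $k>bN$, it holds because $\delta t_k\ge(4-o(1))N$. Hence (19) applies, and it remains to evaluate $D$.

*Case (E).* For fixed $p>0$, weak convergence and (21) give
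$$\lim_nD(p\tau)=\frac2h\operatorname{arsinh}\frac1p+O(1/b),\qquad\lim_n\delta=\frac4{bh}.$$
Let $p_0=1/\sinh(h\theta/2)$. If $p<p_0$ and $b$ is large, the first line of (19) applies with $y=p\tau$. If $p>p_0$ and $b$ is large, the second line applies. So $R_n(\theta,T)\sim C_*(p_0\tau)^{-s}$, where $\tau\sim hL/(2\pi)$.

This also settles schedules whose gaps tend to zero. Such a schedule contains one of type (E) for every $h>0$. Letting $h\to0$ and comparing with Theorem 1 shows that its risk is asymptotic to $R_n(\theta)$.

*Case (S).* Let $k_n$ be the largest integer such that
$$\sum_{k_n\le k\le L/\pi}\frac2{t_k}\ge\theta.\tag{24}$$
The Müntz condition gives $k_n\to\infty$. Also $k_n=o(N)$, because the sum over $\varepsilon N\le k\le2N$ is $O(1/h_n)$, which tends to zero. Put $\ell=t_{k_n}/k_n$ and $y=pt_{k_n}$, with $p>0$ fixed. Then $\ell\le(1+o(1))h_n$ and $y=o(\tau)$.

The sum in (24) exceeds $\theta$ by at most $2/t_{k_n}$. With $u_k=t_k/t_{k_n}$, we therefore have
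$$\ell\big(D(y)-\theta\big)=\frac1{k_n}\sum_{k\le2N}\Big(\frac{2u_k}{u_k^2+p^2}-\frac{2\cdot1_{\{k\ge k_n\}}}{u_k}\Big)+\ell\sum_{N<k\le bN}\frac{2t_k\big(1_{\{t_k\in\Lambda\}}-1_{\{k\le2N\}}\big)}{t_k^2+y^2}+o(1).$$
In the first sum, the terms with $k<k_n$ are bounded. Those with $k\ge k_n$ are at most $2p^2(k_n/k)^3$ in absolute value, since $u_k\ge k/k_n$. By regular variation and dominated convergence, the first term tends to
$$\int_0^\infty\Big(\frac{2u}{u^2+p^2}-\frac{2\cdot1_{\{u\ge1\}}}u\Big)du=-2\log p .$$
The second term is $\ell/h_n$ times a quantity that tends to $2\int_1^b\omega(u)u^{-1}du-2\log2$. By (21), this limit is $O(1/b)$. Finally, $\ell\delta=O(1/b)$, and $\ell y^{-1/3}\to0$ by slow variation. So for large $b$, the first line of (19) applies when $p<1$ and the second when $p>1$. Collecting the cases gives

**THEOREM 3.** *Fix $\theta>0$ and an infinite schedule $T=\{t_k\}$.*

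*(i) If $t_{k+1}-t_k\to0$, then $R_n(\theta,T)\sim R_n(\theta)$.*

*(ii) Under (E),*
$$R_n(\theta,T)\sim R_n(\theta)\Big(\frac{\sinh(h\theta/2)}{h\theta/2}\Big)^s .$$

*(iii) Under (S), $R_n(\theta,T)\sim C_*\,t_{k_n}^{-s}$, where $k_n$ is defined by (24).*

For example, let $t_k=ck\log(k+1)$ and $\varrho=e^{-c\theta/2}$. Then (24) gives
$$\log\log(L/\pi)-\log\log k_n=\frac{c\theta}2+O\Big(\frac1{k_n\log k_n}\Big).$$
Hence $k_n\sim(L/\pi)^\varrho$, and
$$R_n(\theta,T)\sim C_*\Big[c\varrho\Big(\frac{\log n}\pi\Big)^{\varrho}\log\log n\Big]^{-s}.$$

All three cases arise from durations grouped at the integers. In a mixed proportional hazard model with known integrated baseline hazard $\mathcal Z$, such data correspond to the schedule $t_k=\mathcal Z(k)$. For a Weibull baseline with decreasing hazard, grouping is asymptotically costless. For a constant baseline, it costs the factor in (ii). For $\mathcal Z(t)=ct\log(1+t)$, whose hazard grows only logarithmically, it changes the rate of convergence at every $\theta>0$.

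## References

Akhiezer, N. I. (1990): *Elements of the Theory of Elliptic Functions.* Providence: American Mathematical Society.

Belomestny, D., and A. Goldenshluger (2020): "Nonparametric Density Estimation from Observations with Multiplicative Measurement Errors," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, pp. 36–67.

Donoho, D. L., and R. C. Liu (1991): "Geometrizing Rates of Convergence, II," *Annals of Statistics*, **19**, pp. 633–667.

Efromovich, S. (1997): "Density Estimation for the Case of Supersmooth Measurement Error," *Journal of the American Statistical Association*, **92**, pp. 526–535.

Feller, W. (1968): "On Müntz' Theorem and Completely Monotone Functions," *American Mathematical Monthly*, **75**, pp. 342–350.

Fisher, S. D., and C. A. Micchelli (1980): "The $n$-Width of Sets of Analytic Functions," *Duke Mathematical Journal*, **47**, pp. 789–801.

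Honoré, B. E. (1989): "Using Orthonormal Polynomials to Estimate Mixing Distributions." Manuscript, Northwestern University.

Hörmander, L. (1954): "A New Proof and a Generalization of an Inequality of Bohr," *Mathematica Scandinavica*, **2**, pp. 33–45.

Kulldorff, G. (1961): *Contributions to the Theory of Estimation from Grouped and Partially Grouped Samples.* Stockholm: Almqvist and Wiksell.

Loh, W.-L., and C.-H. Zhang (1996): "Global Properties of Kernel Estimators for Mixing Densities in Discrete Exponential Family Models," *Statistica Sinica*, **6**, pp. 561–578.

Lubinsky, D. S., and E. B. Saff (2007): "Zero Distribution of Müntz Extremal Polynomials in $L_p[0,1]$," *Proceedings of the American Mathematical Society*, **135**, pp. 427–435.

Massart, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, **18**, pp. 1269–1283.

McWhirter, J. G., and E. R. Pike (1978): "On the Numerical Inversion of the Laplace Transform and Similar Fredholm Integral Equations of the First Kind," *Journal of Physics A*, **11**, pp. 1729–1745.

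Rakhmanov, E. A. (1996): "Equilibrium Measure and the Distribution of Zeros of the Extremal Polynomials of a Discrete Variable," *Sbornik: Mathematics*, **187**, pp. 1213–1228.

Rebafka, T., and F. Roueff (2015): "Nonparametric Estimation of the Mixing Density Using Polynomials," *Mathematical Methods of Statistics*, **24**, pp. 200–224.

Roueff, F., and T. Rydén (2005): "Nonparametric Estimation of Mixing Densities for Discrete Distributions," *Annals of Statistics*, **33**, pp. 2066–2108.

Stefánsson, Ú. F. (2010): "Asymptotic Behavior of Müntz Orthogonal Polynomials," *Constructive Approximation*, **32**, pp. 193–220.

Zhang, C.-H. (1995): "On Estimating Mixing Densities in Discrete Exponential Family Models," *Annals of Statistics*, **23**, pp. 929–945.
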